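# Two Experts per Dataset: What Confounded Demonstrations Identify

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how many history-dependent policies can explain the same demonstrations under expert-observable and expert-unobservable confounding. The known conditional moment restriction leaves an infinite-dimensional family. We show that stationary Gaussian noise of finite horizon is far more rigid. For scalar actions, the demonstrations always determine the noise horizon $k$ and leave at most $2^{k-1}$ noise laws. Exactly two remain for almost every law and for every equal-weight moving average. For vector actions and known $k$, exactly two remain for almost every law. When the history reveals the expert's command, these give exactly two explicit policies. Otherwise, for atomless transitions, we determine the remaining ambiguity up to a factor $\sqrt{k-1}$. No instrument or completeness condition is used.

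## 1 Introduction

Shao, Kleine Buening and Kwiatkowska (2025) study Imitation Learning (IL) with two hidden confounders. The expert sees one of them, $u^o_t$. The other, $u^\varepsilon_t$, is additive action noise whose dependence lasts $k$ steps. Their target is the history-dependent policy $\pi_h(h_t)=\mathbb E[\pi_E(s_t,u^o_t)\mid h_t]$, which they learn from the Conditional Moment Restriction (CMR)

$$\mathbb E[a_t-\pi_h(h_t)\mid h_{t-k}]=0.\tag{1}$$

Here the instrument $h_{t-k}$ is part of the regressor $h_t$. As a result, behaviour cloning also solves (1), and the CMR does not give the point identification claimed there. It cannot separate an expert who reacts to recent noise from noise that persists by itself. This raises a question: *how many experts are consistent with the full law of the demonstrations?*

For stationary Gaussian noise, the answer is typically two. Early in an episode, the noise has little past from which to be predicted, so its prediction error falls over time. An expert can shift the conditional mean of the actions arbitrarily, but cannot alter this decay. We show that the decay nearly determines the noise.

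Our contributions are the following.

- We characterise the noise laws compatible with the demonstrations, and bound the set of compatible policies from both sides (Theorem 4.2).
- For scalar actions, we identify the noise horizon and count the compatible laws (Theorem 4.3).
- For vector actions, we show that generically a single sign remains unknown (Theorem 4.4).
- For scalar revealed commands, we estimate both candidate experts at the rate of ordinary regression (Proposition 4.6).

### 1.1 Related Works

**Causal Imitation Learning.** Swamy et al. (2022) introduced lagged states as instruments for Markov experts, and Shao et al. (2025) extended this to histories. Both guarantees need a known horizon and finite ill-posedness, a quantitative form of completeness (Newey and Powell, 2003). The closest work on an unknown horizon is Zeng et al. (2025). They test lagged instruments for Markov experts, and show that their criterion is uninformative in linear Gaussian models. Our results cover such models and allow history-dependent experts, but require stationary Gaussian noise. Other approaches use graphical criteria (Zhang et al., 2020), partial identification (Ruan et al., 2024) or proxies (Bo and Ghassami, 2026).

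**Identification from Variances and Determinants.** Identification through changing variances (Rigobon, 2003) and stationary initial conditions (Blundell and Bond, 1998) is familiar in linear econometric models. Our problem reduces to recovering a banded Toeplitz matrix from its leading principal minors. We know of no earlier treatment of this inverse problem. Its nearest analogue is the recovery of a polynomial from its cyclic resultants (Fried, 1988; Hillar, 2005), from which we borrow the idea of comparing the bases of exponential sums.

## 2 Preliminaries: Innovations and Partial Autocorrelations

A *noise law* is the law of a centred stationary Gaussian process $(u_t)$ in $\mathbb R^d$ whose covariances $R_j=\mathbb E[u_{t+j}u_t^\top]$ vanish for all $j\ge k$. The least such $k$ is its *horizon*. Its innovations

$$\xi_t=u_t-\mathbb E[u_t\mid u_1,\dots,u_{t-1}]$$

are independent, with covariances $V_t$. We require $V_\infty=\lim V_t$ to be positive definite, which is automatic for nonzero scalar noise. There are matrices $L_{t,j}=L_{t,j}(R)$ with

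$$u_t=\xi_t+\sum_{1\le j<\min(k,t)}L_{t,j}\,\xi_{t-j}.\tag{2}$$

We write $D_n=\det\operatorname{Cov}(u_1,\dots,u_n)=\prod_{t\le n}\det V_t$, with $D_0=1$.

The *twin* $R^-$ is the law of $((-1)^tu_t)$. It has covariances $(-1)^jR_j$, coefficients $(-1)^jL_{t,j}$ and the same $V_t$.

For $d=1$, let $\alpha_n$ be the partial autocorrelation at lag $n$. The Durbin–Levinson recursion gives $V_{n+1}=V_n(1-\alpha_n^2)$. It also gives a birational bijection between $(R_0,\dots,R_n)$ and $(R_0,\alpha_1,\dots,\alpha_n)$ (Brockwell and Davis, 1991). The twin has partial autocorrelations $(-1)^n\alpha_n$.

## 3 The Causal Imitation Learning Framework

**Models with Hidden Confounders.** States and confounders lie in standard Borel spaces, actions lie in $\mathbb R^d$, and episodes have length $T\le\infty$. A *model* consists of a law for $(s_1,u^o_1)$, a deterministic expert $\pi_E$, a noise process and a transition kernel:

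$$x_t=\pi_E(s_t,u^o_t),\qquad a_t=x_t+u^\varepsilon_t,\qquad (s_{t+1},u^o_{t+1})\sim\mathcal P(\cdot\mid s_t,a_t,u^o_t,u^\varepsilon_t).$$

We call $x_t$ the *command*. The confounder space and the kernel are unrestricted, so $u^o_t$ may include the expert's memory. The history is $h_t=(s_1,a_1,\dots,s_t)$.

**Assumption 3.1 (Stationary Noise).** The process $(u^\varepsilon_t)$ follows a noise law $R$. It is independent of $(s_1,u^o_1)$ and of the randomness used by the kernel.

**Assumption 3.2 (Bounded Private Influence).** For each $t$, $\mathbb E|x_t|^2<\infty$, and $|x_t|\le B(h_t)$ almost surely for some finite measurable function $B$.

The function $B$ is unknown and may be unbounded. Such a function exists for clipped experts and for finitely valued $u^o_t$. It also exists when the model is *revealed*, meaning that each $x_t$ is a function of $h_t$.

**Compatibility.** Let $P$ be the law of the observed trajectory. A noise law or a policy $\pi_h$ is *compatible* if it arises in some model that satisfies both assumptions and generates $P$. Policies are compared in the norm $\|\cdot\|_2$ of $L^2(P)$.

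**Example 3.3.** Let $(w_t)$ be Gaussian white noise. Suppose that the expert always commands zero and the noise is $w_t+w_{t-1}$. Put $b_t=\mathbb E[a_t\mid h_t]$. By (2), the same demonstrations arise if the noise is $w_t-w_{t-1}$ and the expert commands $2b_t$. Behaviour cloning lies halfway between these two experts.

## 4 Causal IL as an Inverse Prediction Problem

Write $b_t=\mathbb E[a_t\mid h_t]$ for the cloned policy.

**Remark 4.1.** Adding any $f(h_t)$ with $\mathbb E[f(h_t)\mid h_{t-k}]=0$ to a solution of (1) gives another solution. The policy $b$ is a solution by the tower property. The ill-posedness $\nu(\Pi,k)$ of Shao et al. (2025) is the largest ratio of policy error to CMR error over $\Pi$. It is therefore infinite whenever $\Pi$ contains $b$ and $b\ne\pi_E$.

**Derivation of the Candidate Policies.** By (2),

$$\pi_h(h_t)=b_t-\sum_jL_{t,j}\,\mathbb E[\xi_{t-j}\mid h_t].\tag{3}$$

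Let $p_t(\cdot\mid h_t)$ be the conditional density of $a_t$. Tweedie's formula (Efron, 2011) gives

$$e_t:=\mathbb E[\xi_t\mid h_t,a_t]=-V_t\nabla_a\log p_t(a_t\mid h_t).$$

For a candidate noise law $R'$, we therefore define

$$\pi^{R'}(h_t)=b_t-\sum_jL_{t,j}(R')\,e_{t-j}.\tag{4}$$

In a revealed model, $e_t=\xi_t=a_t-b_t$.

### 4.1 A Practical Algorithm

**Algorithm 1 (scalar actions, revealed model).** The inputs are $N$ independent demonstrations, the horizon $k$, and a number of steps $n$ with $k\le n\le T$.

1. On half of the episodes, regress $a_t$ on $h_t$ to obtain $\hat b_t$.
2. On the other half, compute the mean squared residuals $\hat V_1,\dots,\hat V_n$.
3. Let $\hat R$ minimise $\sum_{t\le n}(V_t(R')-\hat V_t)^2$ over noise laws $R'$ of horizon at most $k$.
4. Return the two policies $\hat\pi^\pm(h_t)=\hat b_t-\sum_j(\pm1)^jL_{t,j}(\hat R)(a_{t-j}-\hat b_{t-j})$.

### 4.2 Theoretical Analysis

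The proofs are in Appendix A. We first show that the innovation covariances carry all the information that the demonstrations contain about the noise.

**Theorem 4.2 (Compatible Models).** *A noise law $R'$ is compatible if and only if $V_t(R')=V_t(R)$ for all $t\le T$. For such a law, put $\rho_{t,j}=\|L_{t,j}(R')(\xi_{t-j}-e_{t-j})\|_2$. These numbers depend only on $P$ and $R'$, and the following hold.*

*(a) Some compatible model with noise $R'$ has $\pi_h=\pi^{R'}$.*

*(b) Every compatible model with noise $R'$ has $\|\pi_h(h_t)-\pi^{R'}(h_t)\|_2\le\sum_j\rho_{t,j}$.*

*(c) If the law of each $s_{t+1}$ given $(h_t,a_t)$ is almost surely atomless, then some such model has $\|\pi_h(h_t)-\pi^{R'}(h_t)\|_2=(\sum_j\rho_{t,j}^2)^{1/2}$ for all $t$.*

For a law of horizon $k$, the sums have at most $k-1$ terms. So (b) and (c) agree up to a factor $\sqrt{k-1}$. It remains to count the compatible laws.

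**Theorem 4.3 (Scalar Rigidity).** *Let $d=1$ and $T=\infty$, and let $R$ have horizon $k\ge2$.*

*(a) Every compatible law has horizon exactly $k$. There are at least $2$ and at most $2^{k-1}$ of them. If all horizons are restricted to be at most $\bar k$, then $T=4^{\bar k-1}$ already gives the same set.*

*(b) If $(R_0,\dots,R_{k-1})$ lies outside a proper algebraic set, the compatible laws are exactly $R$ and $R^-$. Among laws of horizon at most $k$, this already holds for $T=k+1$.*

*(c) If the noise is an equal-weight average of $k$ consecutive i.i.d. Gaussian variables, the compatible laws are exactly $R$ and $R^-$.*

Part (c) covers the noise family used in the experiments of Shao et al. (2025). The length $k+1$ in (b) is optimal for $k\ge3$. Indeed, near white noise, all sign changes of $\alpha_1,\dots,\alpha_{k-1}$ give valid laws with the same $V_1,\dots,V_k$.

For vector noise, the compatible set can be a continuum. If the coordinates are i.i.d. copies of one process, then $(U^tu_t)$ has the same innovation covariances for every orthogonal matrix $U$. This behaviour is exceptional.

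**Theorem 4.4 (Vector Rigidity).** *Let $d\ge1$, $k\ge2$ and $T=\infty$. For Lebesgue-almost every noise law $(R_0,\dots,R_{k-1})$, the compatible laws of horizon at most $k$ are exactly $R$ and $R^-$.*

**Corollary 4.5 (Two Experts).** *Consider a revealed model in the setting of Theorem 4.3(b), 4.3(c) or 4.4. There are exactly two compatible policies,*

$$\pi^\pm(h_t)=b_t-\sum_j(\pm1)^jL_{t,j}(R)\,(a_{t-j}-b_{t-j}).$$

For scalar noise with $R_1\neq0$, the missing bit is the sign of $R_1$. Knowing that the noise is positively correlated at lag one therefore gives point identification.

**Proposition 4.6 (Estimation).** *Consider a revealed model with $d=1$, fixed finite $T$, and $\alpha_1,\dots,\alpha_{k-1}\ne0$. Suppose that $V_1,\dots,V_n$ determine $\{R,R^-\}$ among laws of horizon at most $k$. If $\max_t\|\hat b_t-b_t\|_2=O_P(\eta_N)$ with $\eta_N\to0$, then*

$$\operatorname{dist}(\hat R,\{R,R^-\})=O_P(N^{-1/2}+\eta_N^2),$$

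$$\min_\pm\max_t\|\hat\pi^\pm(h_t)-\pi_h(h_t)\|_2=O_P(N^{-1/2}+\eta_N).$$

Generically, $n=k+1$ suffices. The regression error enters the noise estimate only at second order, as in double machine learning (Chernozhukov et al., 2018). The rates hold even when $\nu(\Pi,k)=\infty$.

**Remark 4.7.** Stationarity, the finite horizon and Assumption 3.2 are each needed.

- Without stationarity, the construction in Appendix A.1 allows arbitrary coefficients $L_{t,j}$.
- Without a finite horizon, every sequence of signs on the $\alpha_n$ gives a compatible stationary law.
- Without Assumption 3.2, part of the noise can be moved into $u^o_t$, so $cR$ is compatible for every $0<c<1$.

Stronger assumptions can remove the twin. For example, if commands are assumed uniformly bounded, the extreme tails of the joint action law determine $R$.

## 5 Discussion

Lagged instruments cannot identify an unrestricted history-dependent policy. Under stationary Gaussian noise, the demonstrations nevertheless typically determine the noise up to one bit. Any further ambiguity in $\pi_h$ comes from commands that the history does not reveal.

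**Limitations.** Gaussianity and stationarity are imposed on all candidate models. Proposition 4.6 needs many episodes, and its constants depend on $R$ and $T$. Our results concern policies on demonstrated histories and do not bound the imitation gap.

**Future Works.** We do not know whether any scalar noise law has more than two compatible laws. Theorem 4.3 only confines such examples to a proper algebraic set. It is also open whether Theorem 4.4 holds without a bound on the competing horizons.

## References

- Baxter, G. and Schmidt, P. (1961). Determinants of a certain class of non-Hermitian Toeplitz matrices. *Math. Scand.*
- Blundell, R. and Bond, S. (1998). Initial conditions and moment restrictions in dynamic panel data models. *J. Econometrics.*
- Bo, S. and Ghassami, A. (2026). Causal imitation learning under measurement error and distribution shift. arXiv:2601.22206.
- Brockwell, P. and Davis, R. (1991). *Time Series: Theory and Methods.*
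- Chernozhukov, V. et al. (2018). Double/debiased machine learning for treatment and structural parameters. *Econometrics J.*
- Efron, B. (2011). Tweedie's formula and selection bias. *JASA.*
- Fried, D. (1988). Cyclic resultants of reciprocal polynomials. In *Holomorphic Dynamics.*
- Hannan, E. (1970). *Multiple Time Series.*
- Hillar, C. (2005). Cyclic resultants. *J. Symbolic Comput.*
- Newey, W. and Powell, J. (2003). Instrumental variable estimation of nonparametric models. *Econometrica.*
- Rigobon, R. (2003). Identification through heteroskedasticity. *Rev. Econ. Stat.*
- Ruan, K. et al. (2024). Causal imitation for Markov decision processes: a partial identification approach. *NeurIPS.*
- Shao, D., Kleine Buening, T. and Kwiatkowska, M. (2025). Causal imitation learning under expert-observable and expert-unobservable confounding. arXiv:2502.07656.
- Simon, B. (2005). *Orthogonal Polynomials on the Unit Circle, Part 1.*
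- Swamy, G. et al. (2022). Causal imitation learning under temporally correlated noise. *ICML.*
- Zeng, Y. et al. (2025). Confounded causal imitation learning with instrumental variables. arXiv:2507.17309.
- Zhang, J., Kumor, D. and Bareinboim, E. (2020). Causal imitation learning with unobserved confounders. *NeurIPS.*

## A Proofs of Main Results

Put $q=k-1$. Primes mark quantities of a competing law $R'$.

An *exponential polynomial* is a finite sum $\sum_iP_i(n)\beta_i^n$, with polynomials $P_i$ and distinct nonzero *bases* $\beta_i$. The functions $n^a\beta^n$ are linearly independent on every half-line of integers. Hence the values for large $n$ determine the bases and the values on all of $\mathbb Z$.

### A.1 Proof of Theorem 4.2

**Necessity.** Put

$$\bar a_t=a_t-\xi_t=x_t+\mathbb E[u^\varepsilon_t\mid u^\varepsilon_{<t}].$$

The pair $(h_t,\bar a_t)$ depends only on earlier noise and on the environment's randomness, so it is independent of $\xi_t$. The last term above is linear in the differences $a_s-x_s$ for $s<t$. By Assumption 3.2, the conditional law $\mu_t$ of $\bar a_t$ given $h_t$ therefore has compact support.

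The conditional law of $a_t$ is $\mu_t*\mathcal N(0,V_t)$. Thus, for every $v$,

$$v^\top V_tv=\lim_{c\to\infty}2c^{-2}\log\mathbb E[e^{c\,v^\top a_t}\mid h_t].$$

So $P$ determines $V_t$. Dividing characteristic functions shows that it also determines $\mu_t$, and hence the joint law of $(h_t,a_t,\xi_t)$. In particular, $e_t$ and $\rho_{t,j}$ do not depend on the model.

Subtracting (4) from (3), with the coefficients of $R'$, gives

$$\pi_h(h_t)-\pi^{R'}(h_t)=-\sum_jL'_{t,j}\,\mathbb E[\xi_{t-j}-e_{t-j}\mid h_t].\tag{5}$$

Jensen's inequality and the triangle inequality prove (b).

**Sufficiency.** Suppose that $V'_t=V_t$ for all $t\le T$. Choose measurable maps $\Psi_t$ such that, for uniform $W$, the variable $\Psi_t(h_t,a_t,W)$ has the conditional law of $\xi_t$ given $(h_t,a_t)$. Draw a trajectory from $P$ and independent uniform variables $W_t$. Define

$$\xi'_t=\Psi_t(h_t,a_t,W_t),\qquad \bar a'_t=a_t-\xi'_t.$$

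We use only the following property:

$$\text{given }(h_t,W_{<t}),\text{ the pair }(a_t,W_t)\text{ has law }p_t(\cdot\mid h_t)\otimes\mathrm{Unif}.\tag{6}$$

By (6), the pair $(\bar a'_t,\xi'_t)$ has conditional law $\mu_t\otimes\mathcal N(0,V_t)$. So $\xi'_t$ is independent of $u^{o\prime}_t:=(h_t,\xi'_{<t},\bar a'_t)$.

Take $u^{o\prime}_t$ as the expert-observable confounder, and let the expert command

$$x'_t=\bar a'_t-\sum_jL'_{t,j}\xi'_{t-j}.$$

Take the law of $(s_1,u^{o\prime}_1)$ as the initial law. Take the conditional law of $(s_{t+1},u^{o\prime}_{t+1})$ given $(u^{o\prime}_t,a_t)$ as the kernel. This conditioning includes the entire past.

Now run this model with exogenous noise of law $R'$. By (2), each action is $\bar a'_t$ plus a fresh $\mathcal N(0,V_t)$ innovation. By induction on $t$, the model reproduces the joint law just constructed, and so it generates $P$.

The commands are square integrable. They are also bounded given $h_t$, because $\bar a'_s$ is bounded given $h_s$ and $\xi'_s=a_s-\bar a'_s$. Finally, $\mathbb E[\xi'_s\mid h_t]=e_s$ for $s<t$, so (5) proves (a).

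**Part (c).** Embed the state space measurably in $\mathbb R$. For $t<T$, let $W_t$ instead be the conditional distribution function of $s_{t+1}$ given $(h_t,a_t)$, evaluated at $s_{t+1}$. It is conditionally uniform by atomlessness, and $W_{<t}$ is a function of $h_t$. So (6) still holds and the construction applies.

Now $\xi'_s-e_s$ is a function of $h_{s+1}$ and has mean zero given $(h_s,a_s)$. The conditional expectations in (5) can therefore be dropped, and the terms are orthogonal. ∎

### A.2 Proof of Theorem 4.3

**Part (a).** Let $(c_n)_{n\in\mathbb Z}$ be the solution of

$$\sum_{j=0}^{2q}R_{j-q}\,c_{n-j}=0,\qquad c_0=1,\qquad c_{-1}=\dots=c_{1-2q}=0.$$

Since $R_{-q}=R_q\ne0$, it is an exponential polynomial, and $c_{-2q}=-1$.

Put $D^{(a)}_n=\det(R_{i-j+a})_{i,j\le n}$, so that $D^{(0)}_n=D_n$. For $0\le a\le q$ and $n\ge0$, the identity of Baxter and Schmidt (1961) reads

$$D^{(a)}_n=(-1)^{(q-a)n}R_q^{\,n}\det(c_{n+i-j})_{i,j\le q-a}.\tag{7}$$

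This is the equality of the two Jacobi–Trudi formulas for a rectangular Schur function. It shows that each $D_n^{(a)}$ is an exponential polynomial, and it gives the unique extension to negative $n$.

Take $a=0$ and $n=-m$.

- If $1\le m<2q$, then row $\min(m,q)$ of the matrix in (7) vanishes.
- If $m=2q$, then the matrix is triangular with diagonal entries $-1$.

Therefore

$$2q=\min\{m\ge1:D_{-m}\ne0\}.$$

For white noise, $D_n=R_0^n$ and this minimum is $1$. So $(D_n)_{n\ge0}$ determines the horizon.

The $V_t$ determine $R_0$ and each $|\alpha_j|$. A law of horizon $k$ is determined by $R_0,\alpha_1,\dots,\alpha_q$, which leaves at most $2^q$ laws.

For the lower bound, let $g$ be the greatest common divisor of the lags with $R_j\ne0$. The process $((-1)^{\lfloor t/g\rfloor}u_t)$ is stationary, with covariance $(-1)^iR_{gi}$ at lag $gi$. Its law differs from $R$, and it has the same $V_t$.

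Lastly, write $(c_{n+i-j})_{i,j\le q}=B_1A^nB_2$, where $A$ is the $2q\times2q$ companion matrix of the recurrence. By Cauchy–Binet, $D_n$ satisfies a linear recurrence of order $\binom{2q}{q}$. For horizons at most $\bar k$, the difference $D_n-D'_n$ therefore satisfies one of order at most $2\binom{2\bar k-2}{\bar k-1}\le4^{\bar k-1}$. If that many initial terms vanish, then all terms do.

**Part (b).** Normalise $R_0=1$. Let $Q(\alpha_1,\dots,\alpha_q)$ be the lag-$k$ autocorrelation of the order-$q$ autoregression with these partial autocorrelations. By Durbin–Levinson, $Q$ is a polynomial and

$$R_k=Q(\alpha)+\alpha_k\prod_{j\le q}(1-\alpha_j^2).$$

Suppose that $R'$ has horizon at most $k$ and the same $V_1,\dots,V_{k+1}$. Then $\alpha'_j=\sigma_j\alpha_j$ for $j\le k$, with signs $\sigma_j$. Since $R_k=R'_k=0$,

$$Q(\sigma\alpha)^2=Q(\alpha)^2.\tag{8}$$

We determine the patterns $\sigma$ for which (8) is a polynomial identity. First, $Q(\alpha_1,0,\dots,0)=\alpha_1^k$. Next, fix $2\le j\le q$ and set all variables except $\alpha_1$ and $\alpha_j$ to zero. The autocorrelations $r_n$ of the autoregression then satisfy

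$$r_n=\alpha_1r_{n-1}+\alpha_j(r_{n-j}-\alpha_1r_{n-j+1})\qquad(n\ge j).$$

Differentiating in $\alpha_j$ at zero gives $\dot r_{j-1}=0$ and $\dot r_n=\alpha_1\dot r_{n-1}+\alpha_1^{n-j}(1-\alpha_1^2)$. Hence

$$\dot r_k=(k-j+1)\,\alpha_1^{k-j}(1-\alpha_1^2).$$

So $Q$ contains both of the monomials $\alpha_1^k$ and $\alpha_j\alpha_1^{k-j}$.

If (8) is an identity, then $Q(\sigma\alpha)\equiv\pm Q(\alpha)$. Comparing these two monomials gives $\sigma_j=\sigma_1^j$ for $j\le q$, and these two patterns yield $R$ and $R^-$. For each of the finitely many other patterns, (8) defines a proper algebraic set. Exclude these sets and $\{R_1=0\}$, and apply part (a).

**Part (c).** The case $k=2$ follows from (a). Let $k\ge3$, and scale so that $R_j=k-|j|$ for $|j|\le k$.

*Step 1: the determinants.* Write $n=k\ell+i$ with $\ell\ge0$ and $1\le i\le k+1$. We claim that

$$D_n=(\ell+2)^{i-2}(\ell+1)^{k-i}\,\big(k(\ell+2)-i+1\big).\tag{9}$$

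The number $D_n$ is the Gram determinant of the $n$ indicator vectors of intervals of length $k$ in $\mathbb Z^{n+k-1}$. These vectors have a unitriangular minor, so they span a primitive lattice. A primitive sublattice of the integer lattice has the same Gram determinant as its orthogonal lattice.

Here the orthogonal lattice consists of the $k$-periodic integer sequences that sum to zero over a period. Let $m_1,\dots,m_k$ be the sizes of the residue classes of coordinates. Its Gram matrix is $\operatorname{diag}(m_1,\dots,m_{k-1})+m_k\mathbf 1\mathbf 1^\top$, with determinant $(\prod_am_a)\sum_am_a^{-1}$. Exactly $i-1$ classes have size $\ell+2$, and the rest have size $\ell+1$. This gives (9).

Using $1-\alpha_j^2=D_{j+1}D_{j-1}/D_j^2$, we obtain

$$|\alpha_1|=\frac{k-1}{k},\qquad|\alpha_j|=\frac1{2k-j+1}\quad(2\le j\le k),\qquad|\alpha_{k+1}|=\frac{k-1}{2k}.$$

All of these are nonzero.

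*Step 2: the signs.* Let $R'$ be compatible. It has horizon $k$ by (a). Cramer's rule gives $\alpha_n=(-1)^{n-1}D^{(1)}_n/D_n$. The Desnanot–Jacobi identity gives

$$(D^{(1)}_n)^2=D_n^2-D_{n+1}D_{n-1},\qquad G_n:=D^{(1)}_{n+1}D^{(1)}_{n-1}=(D^{(1)}_n)^2-D^{(2)}_nD_n.\tag{10}$$

The same identities hold for $R'$. Since $D'_n=D_n$, the first one yields $(G_n-G'_n)(G_n+G'_n)=0$.

Fix $2\le i\le k$ and put $n=k\ell+i$. By (7), both factors are exponential polynomials in $\ell$. Let $M$ be the order of the torsion subgroup of the group generated by their bases, and restrict $\ell$ to multiples of $M$. The bases then lie in a finitely generated torsion-free group. Such exponential polynomials form a Laurent polynomial ring over $\mathbb C[\ell]$, which is an integral domain. So one factor vanishes at all multiples of $M$.

Suppose that this factor is $G_n+G'_n$. Then (10) gives

$$D_{n+1}D_{n-1}=D_n\Big(D_n-\tfrac12\big(D^{(2)}_n+D'^{(2)}_n\big)\Big).$$

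The last factor is an exponential polynomial by (7), while $D_n$ and $D_{n\pm1}$ are polynomials in $\ell$ by (9). By linear independence, the last factor is a polynomial too. But $D_n$ vanishes at $\ell=(i-1)/k-2$, and neither $D_{n-1}$ nor $D_{n+1}$ does. This is a contradiction.

Hence $G_n=G'_n$ at $\ell=0$. That is, $\alpha'_{i-1}\alpha'_{i+1}=\alpha_{i-1}\alpha_{i+1}$ for $2\le i\le k$. So, for $j\le k+1$, the sign $\alpha'_j/\alpha_j$ depends only on the parity of $j$. After replacing $R'$ by its twin if necessary, either $R'=R$, or $\alpha'_j=-\alpha_j$ for all $j\le k+1$.

*Step 3: excluding the last pattern.* Put $F_R(z)=1+2\sum_{j\ge1}(R_j/R_0)z^j$. Negating the first $n$ partial autocorrelations replaces $F_R$ by $1/F_R$ modulo $z^{n+1}$ (Simon, 2005, Chapter 3). In our case,

$$k(1-z)^2F_R(z)=k-2z-kz^2+2z^{k+1}.$$

The last pattern would therefore give

$$F_{R'}(z)\,(k-2z-kz^2)+2z^{k+1}=k(1-z)^2$$

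modulo $z^{k+2}$. Both sides have degree at most $k+1$, so they would be equal.

Let $z_0\in(0,1)$ be the positive root of $k-2z-kz^2$. Then $k(1-z_0)=2z_0/(1+z_0)<1$, and so

$$k(1-z_0)^2<\frac1k\le\frac13<\frac{32}{81}\le2\Big(1-\frac1k\Big)^{k+1}<2z_0^{k+1}.$$

This contradicts the equality at $z_0$. ∎

### A.3 Proof of Theorem 4.4

**Step 1: a formula for the innovation covariances.** A noise law of horizon at most $k$ has a Wold representation $u_t=w_t+\sum_{j=1}^q\Theta_jw_{t-j}$ (Hannan, 1970). The $w_t$ are i.i.d. $\mathcal N(0,V)$ with $V=V_\infty$, and $I+\sum_j\Theta_jz^j$ is invertible for $|z|<1$.

Put $m=dq$, $y_t=(w_{t-1},\dots,w_{t-q})\in\mathbb R^m$ and $C=(\Theta_1,\dots,\Theta_q)$. Let $A$ be the block companion matrix with first block row $-C$. Its eigenvalues lie in the closed unit disc, and

$$u_t=Cy_t+w_t,\qquad y_{t+1}=Ay_t+(u_t,0,\dots,0).$$

Up to a linear function of earlier values, $u_t$ thus equals $CA^{t-1}y_1+w_t$. The Gaussian regression formulas give

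$$V_{n+1}=V+CA^nJ_n^{-1}(CA^n)^\top,\qquad D_n=(\det V)^{n+q}\det J_n,\tag{11}$$

where $J_n=I_q\otimes V^{-1}+\sum_{t=0}^{n-1}(CA^t)^\top V^{-1}CA^t$.

Call the eigenvalues $\lambda_1,\dots,\lambda_m$ of $A$ *independent* if they are nonzero and no nontrivial product of their integer powers equals $1$. They are then distinct. Since $A$ is real, they also avoid the unit circle.

In that case, the eigenvectors of $A$ have the form $(\lambda_i^{-1}v_i,\dots,\lambda_i^{-q}v_i)$ with $v_i\in\mathbb C^d\setminus\{0\}$, and $C$ maps them to $-v_i$. Define

$$O_{ij}=\frac{v_i^\top V^{-1}v_j}{1-\lambda_i\lambda_j},\qquad Y=(v_1,\dots,v_m),\qquad\Lambda=\operatorname{diag}(\lambda_i),\qquad X=\Lambda^{n+q}.$$

Summing geometric series shows that the bilinear form $J_n$ has matrix $\Lambda^{-q}(O-XOX)\Lambda^{-q}$ in the eigenbasis. The matrix $O$ is invertible because $\lim J_n$ is positive definite. So (11) becomes

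$$V_{n+1}=V+YX(O-XOX)^{-1}XY^\top,\qquad \frac{D_n}{(\det V)^n}=c\det(I-O^{-1}XOX),\tag{12}$$

with a constant $c\ne0$.

Regard the last determinant as a polynomial in the diagonal entries $X_1,\dots,X_m$. It is even, and it has degree at most two in each variable. Its quadratic part is $-\sum_{i,j}O_{ij}(O^{-1})_{ij}X_iX_j$, and its top term is $(-1)^m\prod_iX_i^2$.

**Step 2: genericity.** We claim that, for almost every $R$, the eigenvalues are independent and all entries of $O$ and $O^{-1}$ are nonzero.

Outside a proper algebraic set of $\Theta$, the eigenvalues are distinct and nonzero. The pairs $(\lambda_i,[v_i])$ then determine $\Theta$ rationally. They range over the irreducible variety $(\mathbb C\times\mathbb P^{d-1})^m$, which has the same dimension $qd^2$ as the space of $\Theta$.

Each of the countably many excluded conditions defines a proper subvariety. For multiplicative relations this is clear. For the entries, take all $v_i$ equal and real. Then $O$ is a scaled Cauchy matrix, all of whose minors are nonzero.

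The excluded real pairs $(\Theta,V)$ therefore form a null set. The map $(\Theta,V)\mapsto R$ is polynomial between spaces of equal dimension, so it sends null sets to null sets. This proves the claim. Fix such an $R$.

**Step 3: recovering the eigenvalues.** Let $R'$ be compatible with horizon at most $k$, and let $\mu_1,\dots,\mu_m$ be the eigenvalues of $A'$. Taking limits gives $V'=V$.

By (12), the bases of $D_n/(\det V)^n$ include every $\lambda_i\lambda_j$ and $\prod_i\lambda_i^2$. They generate a group of rank $m$. By (11) for $R'$, these bases lie in the group generated by the nonzero $\mu_i$. So the $\mu_i$ are independent, and (12) also holds for $R'$.

Each base is thus uniquely of the form $\mu^f=\prod_l\mu_l^{f_l}$, where $f\in\{0,1,2\}^m$ has even coordinate sum. Write $\lambda_i^2=\mu^{f^{(i)}}$. The vectors $f^{(i)}$ are distinct and nonzero.

- Since $\prod_i\lambda_i^2$ is a base, $\sum_if^{(i)}\in\{0,1,2\}^m$. Hence each $f^{(i)}$ has coordinate sum exactly two.
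- Since $\lambda_i\lambda_j$ is a base, it equals $\mu^f$ with $2f=f^{(i)}+f^{(j)}$. Hence all $f^{(i)}$ are congruent modulo two.

If some $f^{(i)}$ had two entries equal to one, then $m\ge2$ and all the $f^{(i)}$ would coincide, which is impossible. So each $f^{(i)}$ is twice a coordinate vector. After relabelling, $\lambda_i\lambda_j=\mu_i\mu_j$ for all $i$ and $j$. Thus $\mu=\pm\lambda$ with a common sign. Passing to the twin negates all eigenvalues, so we may assume that $\mu=\lambda$.

**Step 4: recovering the eigenvectors.** By independence, no nonzero polynomial in $X_1,\dots,X_m$ vanishes at all the points $X=\Lambda^{n+q}$. The expressions for $V_{n+1}$ and $V'_{n+1}$ in (12) therefore agree as rational functions of $X$. Their Taylor coefficients of $X_i^2$ give

$$(O^{-1})_{ii}\,v_iv_i^\top=(O'^{-1})_{ii}\,v'_iv_i'^\top.$$

The left side is nonzero, so $v'_i$ is proportional to $v_i$. Thus $A$ and $A'$ have the same eigenpairs. It follows that $\Theta'=\Theta$ and $R'=R$. ∎

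### A.4 Proofs of Corollary 4.5 and Proposition 4.6

**Corollary 4.5.** In a revealed model, $\bar a_t=b_t$. So $e_t=\xi_t$ and every $\rho_{t,j}$ vanishes. By Theorem 4.2, each compatible law $R'$ yields the single policy $\pi^{R'}$. The laws $R$ and $R^-$ differ, so some coefficient $L_{t,j}$ differs. The innovations are independent and nondegenerate, so the two policies differ. ∎

**Proposition 4.6.** Write $a_t-\hat b_t=\xi_t+(b_t-\hat b_t)$ and condition on the first half of the data. The cross term in the square has mean zero, because $\xi_t$ is independent of $h_t$. Chebyshev's and Markov's inequalities give

$$\hat V_t-V_t=O_P(N^{-1/2}+\eta_N^2).$$

Since $R$ is feasible in Step 3 of the algorithm, $V_t(\hat R)-V_t(R)$ has the same order for all $t\le n$.

Laws of horizon at most $k$ with variance in a compact subinterval of $(0,\infty)$ form a compact set, on which each $V_t$ is continuous. So $\hat R$ exists with probability tending to one, and it converges in probability to $\{R,R^-\}$.

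Near either of these points, the signs of $\alpha_1,\dots,\alpha_q$ are fixed and $|\alpha_j|=(1-V_{j+1}/V_j)^{1/2}>0$. The law is therefore a smooth function of $V_1,\dots,V_k$ there, which gives the first rate. Each $L_{t,j}$ is a smooth function of the law. Comparing Step 4 of the algorithm with (4) gives the second rate. ∎
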